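# A Short Proof of the Quantum Perceptron Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wiebe, Kapoor and Svore that the cost of training a perceptron on $N$ examples scales as $\sqrt N$ on a quantum computer and as $N$ classically. The upper bounds come from one loop, one potential function and one telescoping sum. For margin $\gamma$ and failure probability $\epsilon$, the argument also improves their factor $\gamma^{-2}\log(1/\epsilon\gamma^2)$ to $\gamma^{-2}+\log(1/\epsilon)$. Separately, we prove the query bound that they state for the version space perceptron, whose published proof is known to be invalid.

## I. Introduction

The perceptron [1] is one of the few learning algorithms simple enough for its quantum and classical costs to be compared rigorously. Wiebe, Kapoor and Svore [2] made this comparison in their Theorem 1, which is our main subject. For $N$ unit vectors separated by a margin $\gamma$, it bounds the number of queries needed to find a separating hyperplane with probability $1-\epsilon$:

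$$
\Omega(\sqrt N)\ni N_{\rm quant}\in O\!\left(\frac{\sqrt N}{\gamma^2}\log\frac1{\epsilon\gamma^2}\right),\qquad
\Omega(N)\ni N_{\rm class}\in O\!\left(\frac{N}{\gamma^2}\log\frac1{\epsilon\gamma^2}\right). \tag{1}
$$

Their quantum upper bound is built in layers. Grover's iterate [3] is analyzed as a plane rotation, and its success probability is averaged by a trigonometric sum [4]. An exponential schedule deals with the unknown angle. Each search is then repeated until it rarely fails, and a union bound is taken over the updates allowed by Novikoff's theorem [5]. The simplest treatment we know, by Roget, Di Molfetta and Kadri [6], drops the schedule but keeps the rotation, the trigonometric sum and the repetition of each search.

Two observations remove these layers. First, a search that fails leaves the weights unchanged, so no individual search has to be reliable. One potential function then handles the whole run, quantum or classical. Second, the uniform superposition can be written as $v-G^2v$, where $G$ is Grover's iterate and $v$ has only two nonzero entries. The average success probability therefore telescopes, and neither an angle nor the number of misclassified examples enters the proof. We also prove the lower bounds directly, from three vectors in the plane.

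Ref. [2] contains a second algorithm, which searches version space. Its analysis rests on a false sampling estimate, as Sun et al. [7] pointed out. We show by a separate and longer argument that the claimed query bound nevertheless holds for a different algorithm.

We begin with notation, then treat the online and version space models in turn, and conclude. The entire proof of (1) is in Section III and Appendix A, and it uses no cited result.

## II. Background

### A. Perceptrons and Version Space

The training set consists of unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^D$ with labels $y_j=\pm1$. Write $x_j=y_j\phi_j$. The address $j$ is a *mistake* of $w$ if $w\cdot x_j\le0$, and $f_w(\phi_j,y_j)$ is the indicator of this event. The *version space* $\mathrm{VS}$ is the set of $w$ with no mistakes.

The data are separated by a margin $\gamma$ if there is a vector $z$ with

$$
\|z\|=1/\gamma,\qquad z\cdot x_j\ge1\quad\text{for all }j. \tag{2}
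$$

As in [2], the learner knows $\gamma$, and only queries are counted.

### B. Grover's Search

Let $u_1,\dots,u_N$ be orthonormal address states and let $\psi=N^{-1/2}\sum_j u_j$. Define

$$
F_wu_j=(-1)^{f_w(\phi_j,y_j)}u_j,\qquad R=2\psi\psi^\dagger-I,\qquad G=RF_w .
$$

Put $M=\lceil\sqrt N\rceil$. A *Grover draw* chooses $m$ uniformly from $\{0,\dots,M-1\}$ and measures $G^m\psi$ to obtain an address. It applies $F_w$ fewer than $\sqrt N$ times. Randomizing $m$ is due to Boyer et al. [4], and a single fixed range is used in [6, 8].

## III. Online quantum perceptron

We use the access model of [2]. A quantum learner pays one query to apply $F_w$ or to read an example. A classical learner pays one query to receive a uniformly random example and evaluate $f_w$ on it. Both of our learners run the same loop.

> **Algorithm 1.** Start with $w=0$. Repeat the following $T$ times, then return $w$.
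>
> 1. Obtain an address $j$, by a Grover draw in the quantum case and by uniform sampling in the classical case.
> 2. Read $x_j$. If $w\cdot x_j\le0$, set $w\gets w+x_j$.

**Theorem 1.** *Consider the task of finding $w\in\mathrm{VS}$ with probability at least $1-\epsilon$, given $N$ unit vectors separated by a margin $\gamma$.*

*(a) Algorithm 1 achieves*

$$
N_{\rm quant}\in O\!\left(\sqrt N\left[\frac1{\gamma^2}+\log\frac1\epsilon\right]\right),\qquad
N_{\rm class}\in O\!\left(N\left[\frac1{\gamma^2}+\log\frac1\epsilon\right]\right).
$$

*(b) Fix $\epsilon<1/2$. For all $\gamma\le1/\sqrt2$ and $D\ge2$, every learner has $N_{\rm quant}\in\Omega(\sqrt N)$, respectively $N_{\rm class}\in\Omega(N)$.*

The condition on $\gamma$ in (b) is left unstated in [2], but it is necessary. If $\gamma>1/\sqrt2$, every $x_j$ makes an angle of less than $\pi/4$ with $z$, so $w=x_1$ separates the data after one query. If $\gamma\le1/\sqrt2$, then $\log(1/\epsilon\gamma^2)\ge\log2$, so (a) implies the upper bounds in (1).

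We use two lemmas, whose proofs are in Appendix A. The first applies to any way of obtaining addresses.

**Lemma 1.** *Suppose that whenever $w\notin\mathrm{VS}$, step 1 returns a mistake with probability at least $p$, conditional on the past. Then Algorithm 1 fails with probability at most $\exp(\gamma^{-2}-pT/2)$.*

The second is essentially the estimate in [4, Lemma 2], which we prove by telescoping.

**Lemma 2.** *If $w\notin\mathrm{VS}$, a Grover draw returns a mistake with probability at least $1/4$.*

*Proof of Theorem 1.* (a) By Lemma 1, $T=\lceil(2/p)(\gamma^{-2}+\ln(1/\epsilon))\rceil$ rounds suffice. A classical round costs one query and has $p=1/N$. A quantum round costs at most $\lceil\sqrt N\rceil$ queries and has $p=1/4$ by Lemma 2.

(b) Let $N\ge2$ and fix any labels, so that the $x_j$ determine the training set. The *blank* set has every $x_j=e_1$. A *planted* set replaces one of these by

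$$
x_\pm=e_1\cos\alpha\pm e_2\sin\alpha,\qquad \alpha=2\arccos\gamma\in[\pi/2,\pi).
$$

Its margin is exactly $\cos(\alpha/2)=\gamma$, and its version space $\mathrm{VS}_\pm$ does not depend on the planted address. Since $x_++x_-$ is a nonpositive multiple of $e_1$, the sets $\mathrm{VS}_+$ and $\mathrm{VS}_-$ are disjoint.

Run a learner with at most $Q$ queries on the blank set. Choose the sign $s$ so that its output lies in $\mathrm{VS}_s$ with probability at most $1/2$.

If the learner is classical, it touches some address with probability at most $Q/N$. Planting $x_s$ there changes nothing unless that address is touched. Hence

$$
1-\epsilon\le \tfrac12+Q/N .
$$

If the learner is quantum, we use the hybrid argument of Bennett et al. [9]. Defer all measurements. Let $\xi_t$ be the state before query $t$ of the blank run, and let $\Pi_j$ project onto address $j$. By Cauchy–Schwarz, $\sum_j\|\Pi_j\xi_t\|\le\sqrt N$, so some $j$ has $\sum_t\|\Pi_j\xi_t\|\le Q/\sqrt N$. Planting $x_s$ at $j$ alters each query, of either kind, only on the range of $\Pi_j$. Replacing the queries one at a time, from last to first, moves the final state by at most $\sum_t2\|\Pi_j\xi_t\|$. Hence

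$$
\sqrt{1-\epsilon}\le \tfrac1{\sqrt2}+2Q/\sqrt N .\qquad\square
$$

The same proof covers any fixed $\epsilon<1$ once $\gamma$ is small and $D$ is large enough. Choose $k$ with $2^{-k}<1-\epsilon$, and plant $\pm e_2,\dots,\pm e_{k+1}$ in one of $\lfloor N/k\rfloor$ disjoint blocks of addresses. The margin is $1/\sqrt{k+1}$, and the $2^k$ sign patterns have disjoint version spaces. Thus $2^{-k}$ replaces $1/2$, and $\lfloor N/k\rfloor$ replaces $N$.

The hidden sign is what makes these bounds apply to every learner. The training sets used for the quantum lower bound in [2] all share a separator, so that reduction depends on how the learner updates its weights. For the related task of approximately maximizing the margin, an $\Omega(\sqrt N)$ bound appears in [10].

## IV. Quantum version space perceptron

The second model of [2] counts queries to an operator $\hat{\mathcal F}_{\phi,y}$, one for each example. The learner generates a list of weight vectors $w_1,\dots,w_K$, and the operator multiplies the address of $w_k$ by $(-1)^{1+f_{w_k}(\phi,y)}$. Theorem 3 of [2] states that $O(N\gamma^{-1/2}\log^{3/2}(1/\epsilon))$ such queries suffice.

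That statement is deduced from Theorem 2 of [2], according to which a Gaussian vector lies in $\mathrm{VS}$ with probability $\Theta(\gamma)$. This estimate is false [7]. For example, $x_j=e_j$ for $j=1,\dots,D$ gives $\gamma=D^{-1/2}$, while the probability is $2^{-D}$. The query bound survives if the learner chooses its lists adaptively.

**Theorem 2.** *Let $\epsilon\le1/2$. Given $N$ unit vectors separated by a margin $\gamma$, a learner that accesses the data only through the operators $\hat{\mathcal F}_{\phi_j,y_j}$, on lists of its choice, can find $w\in\mathrm{VS}$ with probability at least $1-\epsilon$ using*

$$
O\!\left(N\log\frac2\gamma\,\log\frac1\epsilon\right)\subseteq O\!\left(\frac N{\sqrt\gamma}\log^{3/2}\frac1\epsilon\right)
$$

*queries.*

The proof is in Appendix B. It concerns queries only, and does not restore the Gaussian sampling algorithm of [2] or the mistake bound derived from it.

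## V. Conclusion

The quadratic speedup in perceptron training needs only a draw that finds a mistake with constant probability. Failed draws are harmless, and the constant follows from applying two Grover steps to a vector with two nonzero entries. Omitting the error reduction at each update shortens the proof and also sharpens the bound. We have not determined the optimal joint dependence on $N$ and $\gamma$ in either model.

## Appendix A: Proofs of Lemmas 1 and 2

The first proof exponentiates the distance potential of the relaxation method [11], as is standard in drift analysis [12]. Letting successive quantum searches share one budget goes back to Dürr and Høyer [13].

*Proof of Lemma 1.* If $j$ is a mistake of $w$, then (2) gives

$$
\|w+x_j-z\|^2-\|w-z\|^2=2w\cdot x_j-2z\cdot x_j+1\le-1 .
$$

Let $Z=2^{\|w-z\|^2}$ if $w\notin\mathrm{VS}$, and $Z=0$ otherwise. A round that finds a mistake at least halves $Z$, and any other round leaves it unchanged. So each round multiplies $\mathbb E Z$ by at most $1-p/2$. Initially $Z=2^{1/\gamma^2}$, and $Z\ge1$ outside $\mathrm{VS}$. After $T$ rounds, therefore,

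$$
P(w\notin\mathrm{VS})\le\mathbb EZ\le2^{1/\gamma^2}(1-p/2)^T\le\exp(\gamma^{-2}-pT/2).\qquad\square
$$

The second proof uses the telescoping device from the usual proof of the mean ergodic theorem. An explicit witness vector plays a similar role in the effective spectral gap lemma [14].

*Proof of Lemma 2.* Write $F=F_w$, and let $p_m$ be the probability that measuring $G^m\psi$ gives a mistake. Since $F$ is $-1$ on mistakes and $+1$ elsewhere,

$$
1-2p_m=\psi^\dagger(FR)^mF(RF)^m\psi=\psi^\dagger FG^{2m}\psi .
$$

If every address is a mistake, there is nothing to prove. Otherwise let $v=u_a+u_b$, where $a$ is a mistake and $b$ is not. Then $Fv=u_b-u_a$ is orthogonal to $\psi$, so $Gv=-Fv$ and

$$
G^2v=-Rv=v-\frac4{\sqrt N}\psi .
$$

Thus $G^{2m}\psi=\frac{\sqrt N}4(G^{2m}v-G^{2m+2}v)$. Summing, and using $\psi^\dagger Fv=0$ and $\|v\|=\sqrt2$, we get

$$
\sum_{m=0}^{M-1}(1-2p_m)=\frac{\sqrt N}4\,\psi^\dagger F\,(v-G^{2M}v)\le\frac{\sqrt{2N}}4\le\frac M2 .
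$$

The average of the $p_m$ is therefore at least $1/4$. $\square$

## Appendix B: Proof of Theorem 2

Nothing in this appendix is needed for Theorem 1.

Putting $w=0$ on the list supplies a known reference phase. One query therefore computes the bit $[w\cdot x_j>0]$ coherently over any finite set of vectors $w$. We call this a *sign query* to $x_j$.

We reduce dimension by random projection, as in [15]. Let $A$ be a $d\times D$ matrix with independent uniform entries $\pm d^{-1/2}$. For unit vectors $a$ and $b$, the product $Aa\cdot Ab$ has mean $a\cdot b$ and variance $(1+(a\cdot b)^2-2\sum_i a_i^2b_i^2)/d\le2/d$. Hence

$$
P\big(|Aa\cdot Ab-a\cdot b|>\rho\big)\le\frac2{d\rho^2}. \tag{3}
$$

A sign query to $Ax$ at $w$ is a sign query to $x$ at $A^Tw$.

Part (a) of the next lemma is a version of the halfspace learner of Krivcenko, Nguyen and de Wolf [16]. Their method, which we reproduce, combines coherent binary search [17] with Jordan's gradient algorithm [18].

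**Lemma 3.** *Let $x\in\mathbb R^D$ be a unit vector and let $0<\eta\le1/2$.*

*(a) $O(\log(D/\eta))$ sign queries yield a unit vector $\tilde x$ with $P(\|\tilde x-x\|>\eta)\le\eta$.*

*(b) $O(\log(1/\eta))$ sign queries yield a vector $c$ with $P(|w\cdot(c-x)|>\eta\|w\|)\le\eta$ for each fixed $w$.*

*Proof.* (a) Draw a standard Gaussian vector $g$, and use one query to choose its sign so that $g\cdot x>0$. Except with probability at most $\eta/2$, we have $\eta/4\le g\cdot x\le4/\eta$. In that case $v=\eta x/(16\,g\cdot x)$ satisfies $\eta^2/64\le\|v\|\le1/4$.

Put $\rho=\eta^3/(128\sqrt D)$ and $L=\lceil4D/(\rho\eta)\rceil$. For $k\in\{0,\dots,L-1\}^D$, a sign query at $\eta k/16-rg$ decides whether $k\cdot v>r$. Binary search on $[-DL,DL]$ thus finds $k\cdot v$ to within $\eta/100$ in $O(\log(D/\eta))$ queries. Run it on the uniform superposition over $k$, apply the estimate as a phase, and uncompute. The result is within $2\pi\eta/100$ in norm of the product state

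$$
L^{-D/2}\sum_k e^{2\pi i\,k\cdot v}u_k .
$$

Replacing it by this state changes any probability by less than $\eta/4$.

Apply the inverse Fourier transform to each coordinate $\ell$, measure, and divide by $L$. By the geometric series formula, an outcome at distance $\Delta$ from $v_\ell$ modulo $1$ has probability at most $(2L\Delta)^{-2}$. The outcomes with $\Delta>\rho$ have total probability at most $\frac12\sum_{i\ge0}(L\rho+i)^{-2}\le1/(L\rho)$. So, except with probability at most $\eta/4$, the representatives in $[-1/2,1/2)$ form a vector $\tilde v$ with

$$
\|\tilde v-v\|\le\rho\sqrt D\le\eta\|v\|/2 .
$$

Then $\tilde x=\tilde v/\|\tilde v\|$ is within $\eta$ of $x$. (If $\tilde v=0$, output any unit vector.)

(b) Now put $\rho=\eta/10$ and $d=\lceil\rho^{-3}\rceil$. Apply (a) with accuracy $\rho$ to $Ax/\|Ax\|$, call the result $q$, and output $c=A^Tq$. Fix a unit vector $w$ and apply (3) to the pairs $(w,w)$, $(x,x)$ and $(w,x)$. Except with probability at most $7\rho$,

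$$
\|Aw\|\le2,\qquad\|q-Ax\|\le2\rho,\qquad|Aw\cdot Ax-w\cdot x|\le\rho .
$$

These give $|w\cdot(c-x)|\le5\rho$. $\square$

Reconstructing all $N$ examples by (a) would cost an extra factor of $\log N$. We avoid it by reconstructing only random samples and the mistakes we find, in the spirit of Clarkson's algorithm [19].

*Proof of Theorem 2.* A candidate can be checked exactly with $N$ queries. It therefore suffices to succeed with probability $1/2$ using $O(N\log(2/\gamma))$ queries, and to repeat $\lceil\log_2(1/\epsilon)\rceil$ times.

First project to dimension $\lceil240N/\gamma^2\rceil$. Apply (3) with $\rho=\gamma/2$ to the $2N+1$ pairs $(\gamma z,\gamma z)$, $(\gamma z,x_j)$ and $(x_j,x_j)$. With probability at least $0.9$, the normalized vectors $Ax_j$ have margin at least $\gamma/3$. The map $A^T$ takes their separators to separators of the original data. Renaming $\gamma/3$ as $\gamma$, we may assume $D\in O(N/\gamma^2)$.

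Put $T=\lfloor16/\gamma^2\rfloor+1$. For every $j$, compute a *sketch* $c_j$ by Lemma 3(b) with $\eta=1/(100T)$. Let $\tilde x_j$ be a *copy* obtained independently from Lemma 3(a) with $\eta=1/(100NT)$. A copy is computed only when first needed, but in the analysis we regard all copies as drawn in advance. With probability at least $0.99$ they all have the stated accuracy, and we fix such copies.

Start with $w=0$ and perform at most $T$ rounds of the following, aborting rather than making more than $20N$ tests in total.

1. Draw $T$ independent uniform addresses. If one of them has $w\cdot\tilde x_j\le1$, add the first such $\tilde x_j$ to $w$ and end the round.
2. Otherwise, test each $j$ with $w\cdot c_j\le1/2$ by one sign query. If there are mistakes among them, add $\tilde x_j$ for the least mistake $j$. If there are none, return $w$.

Throughout, $\|w\|\le T$, so $|w\cdot(\tilde x_j-x_j)|\le0.01$ for all $j$.

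Consider the *ideal* run, which uses the same draws, tests every address in step 2, and never aborts. Each vector it adds has $w\cdot\tilde x_j\le1$ and $z\cdot\tilde x_j\ge1/2$. Each update therefore changes $\|w-4z\|^2$ by at most $2-4+1=-1$. This quantity starts below $T$, so the ideal run returns a separator within $T$ rounds.

The ideal run is independent of the sketches. In any one of its rounds, the least mistake has $w\cdot c_j>1/2$ with probability at most $1/(100T)$. So with probability at least $0.99$, the actual run follows the ideal run unless it aborts.

To bound the chance of aborting, count the addresses that the sketches select along the ideal run. Suppose that in some round a fraction $\beta$ of the addresses have $w\cdot\tilde x_j\le1$. Step 2 is reached with probability $(1-\beta)^T$, so these addresses contribute at most $N\beta(1-\beta)^T\le N/T$ in expectation. Every other address has $w\cdot x_j>0.99$ and is selected with probability at most $1/(100T)$. The expected total over all rounds is at most $2N$, so the total exceeds $20N$ with probability at most $0.1$. Altogether, the procedure fails with probability at most $0.1+0.01+0.01+0.1<1/2$.

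The sketches and tests cost $O(N\log T)$ queries. At most $n=\min(N,2T^2)$ copies are computed, at $O(\log(NT))$ queries each, and

$$
n\ln(NT)=n\ln(N/n)+n\ln(nT)\le N+N\ln(2T^3).
$$

The total is $O(N\log(2/\gamma))$. $\square$
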